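# Partial Hard Thresholding: The Statistical Price of Freedom

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial hard thresholding, PHT($r$), maintains at most $k$ variables and admits up to $r$ new ones per iteration. We ask how strong an $s$-sparse signal in $\mathbb R^d$ must be for some iterate to contain its support. We consider least squares with independent Gaussian noise, start from zero, and take the worst case over signals and over designs with restricted condition number $\kappa$.

Let $\kappa,s\ge2$ and $k=\lceil65\kappa^2s\rceil$, let the step size be half the inverse smoothness constant, and let $d$ exceed a fixed power of $k$. For $r\ge\max\{2,\kappa/200\}$, we show that the threshold for the smallest nonzero entry, in units of the noise, has order $\sqrt{s\min\{r,\kappa^2\}\log d}$. The lower bound holds however long the algorithm runs. For $r\le\kappa/200$, the threshold for recovery within $k/r$ iterations is $\sqrt{\kappa s}$, up to a factor of order $\sqrt{\log d}$. For hard thresholding pursuit ($r=k$), strength of order $\sqrt{k\log d}$ is needed for every $k\ge2$ and every fixed $\kappa>1$, once $d$ is large enough.

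## 1 Introduction

We consider recovering the support $S$ of an $s$-sparse vector $\bar x\in\mathbb R^d$ from

$$y=A\bar x+\sigma\xi,\qquad \xi\sim N(0,I).$$

The difficulty is governed by $\bar x_{\min}$, the smallest nonzero magnitude in $\bar x$. If $\rho^-$ is a lower restricted eigenvalue bound for $A^\top A$, the scale-free measure of strength is

$$\mathrm{SNR}:=\sqrt{\rho^-}\,\bar x_{\min}/\sigma .$$

When the sparsity is known, best subset selection succeeds as soon as $\mathrm{SNR}\gtrsim\sqrt{\log d}$ [7, Theorem 2.1 and Remark 2.1].

The known guarantees for hard thresholding ask for much more. Support recovery by hard thresholding pursuit (HTP) [6] was studied in [4, 14]. Shen and Li [11] treated the PHT($r$) family of Jain, Tewari and Dhillon [8], which runs from orthogonal matching pursuit with replacement (OMPR, $r=1$) to HTP ($r=k$). Their condition has the form $\bar x_{\min}\gtrsim\sqrt\kappa\,\|\nabla_{k+s}F(\bar x)\|/\rho^-$, where $F$ is the loss and the norm is taken over the $k+s$ largest gradient entries. The usual Gaussian estimate turns this into $\mathrm{SNR}\gtrsim\kappa\sqrt{k\log d}$.

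This condition charges the noise of $k$ variables to a single coefficient. One might expect that to be wasteful, since independent noise should mostly cancel. Moreover, for a given $k$, the condition does not involve the freedom parameter $r$. We show that the factor $\sqrt k$ is real for HTP, and that $r$ determines how much of it is paid.

Several earlier works are close to this question.

- Guo, Zhu and Fan [7] give sufficient conditions for screening that also grow with the size of the fitted model.
- Chen, Li, Tian and Zhu [5] attain the optimal entrywise error for i.i.d. designs by combining hard thresholding with sample splitting. Their sample-size lower bound lets the noise depend on the design.
- The lower bounds of Somani et al. [12] and of Axiotis and Sviridenko [1] concern the support size that greedy methods need.
- Berk et al. [3] and Bachoc, Blanchard and Neuvial [2] show that a submodel chosen adversarially, after seeing the noise, can bias one coefficient by about the square root of the submodel's size. They use one column that is equally correlated with many orthogonal ones.

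We borrow this last device. Our task is to make a fixed algorithm choose the harmful submodel by itself, and then keep it.

### 1.1 Contribution

We construct two families of instances on which PHT($r$), started from zero, misses a large coefficient with high probability. In the first, $r\ge2$ and the failure is permanent for all step sizes up to the inverse smoothness constant. In the second, $r\le\kappa/200$ and the failure lasts for $\lfloor k/r\rfloor$ iterations.

We also prove an upper bound. For $k=\lceil65\kappa^2s\rceil$ and $\kappa\ge2$, it matches the first family up to constants when $r\ge\kappa/200$, and the second up to $\sqrt{\log d}$. To our knowledge, these are the first lower bounds that tie the required signal strength to the freedom parameter.

### 1.2 Notation

A vector is $s$-sparse if it has at most $s$ nonzero entries. The columns of $A$ are $a_j$, the Euclidean norm is $\|\cdot\|$, and $x_T$ is the restriction of $x$ to $T$. The letters $c,C$ denote positive absolute constants, and $\lambda:=\sqrt{2\log d}$. Throughout, $1\le r,s\le k\le d/2$ and $\bar x\neq0$.

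Section 2 states the results, Section 3 explains the ideas, and Section 4 concludes. The appendices contain the complete proofs.

## 2 Main Results

Let $F(x)=\frac12\|y-Ax\|^2$. Starting from $x^0=0$ and $S^0=\emptyset$, PHT($r$) with step size $\eta>0$ computes

$$\begin{aligned}
z^t&=x^{t-1}-\eta\nabla F(x^{t-1}),\\
J^t&=S^{t-1}\cup\{\text{the $r$ indices outside $S^{t-1}$ with largest }|\nabla_jF(x^{t-1})|\},\\
S^t&=\{\text{the $\min\{k,|J^t|\}$ indices in $J^t$ with largest }|z^t_j|\},\\
x^t&=\arg\min\{F(x):\operatorname{supp}(x)\subset S^t\}.
\end{aligned}$$

For $0<\rho^-\le\rho^+$, let $\mathcal A$ be the class of matrices with $d$ columns such that

$$\rho^-\|x\|^2\le\|Ax\|^2\le\rho^+\|x\|^2\quad\text{for all $2k$-sparse }x .$$

This is restricted strong convexity and smoothness of $F$ at level $2k$. We write $\kappa=\rho^+/\rho^-$. For $A\in\mathcal A$, the entries of $z^t$ are almost surely nonzero, so the iteration agrees with that of [11].

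Our main theorem exhibits a strong coefficient that is never selected.

**Theorem 1.** *Let $r,s\ge2$ and $\kappa>1$. Put $\delta=\min\{1,\kappa-1\}$ and $m=\min\{rs,k\}$, and suppose $d\ge k^{C/\delta^2}$. There are $A\in\mathcal A$ and an $s$-sparse $\bar x$ with*

$$\mathrm{SNR}\ge c\,\delta\sqrt{m\log d}\cdot\min\Big\{1,\sqrt{\kappa m/k}\Big\}$$

*such that, with probability at least $1-d^{-c\delta^2}$, we have $S\not\subset S^t$ for all $t\ge0$ and all $\eta\le1/\max_j\|a_j\|^2$.*

The range of step sizes includes $(0,1/\rho^+]$. For HTP the bound is $c\delta\sqrt{k\log d}$. Thus no fixed restricted isometry constant, however small, removes the factor $\sqrt k$.

The proof for $r=k$ also shows that the $k$ largest entries of $|A^\top y|$ form a fixed support for every freedom parameter. If the algorithm is initialized by this screening rule, the bound $c\delta\sqrt{k\log d}$ therefore applies to all $r$, including $r=1$.

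From the zero start, small $r$ faces a different obstruction.

**Theorem 2.** *Let $s\ge2$, $1\le r\le\kappa/200$, $k\ge\kappa s$ and $d\ge k^C$. There are $A\in\mathcal A$ and an $s$-sparse $\bar x$ with $\mathrm{SNR}\ge c\sqrt{\kappa s}$ such that, with probability at least $1-d^{-c}$, we have $S\not\subset S^t$ for all $t\le k/r$ and all $\eta>0$.*

The next result gives the corresponding sufficient conditions.

**Theorem 3.** *Let $A\in\mathcal A$ and let $\bar x$ be $s$-sparse. Consider either of the following settings.*

*(a) $m:=s(r+32\kappa)\le k$, the step size is arbitrary, and $t=s+\lfloor32\kappa s/r\rfloor$.*

*(b) $m:=k\ge s+16s/(\eta\rho^-)^2$, $\eta\le1/\rho^+$, and $t\ge43\kappa s$.*

*If $\mathrm{SNR}>16\sqrt{m\log d}$, then with probability at least $1-1/d$, every such $t$ satisfies $S\subset S^t$ and $\|x^t-\bar x\|<\bar x_{\min}/2$.*

In particular, the $|S|$ largest entries of $x^t$ are exactly those indexed by $S$.

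To combine these results, let $\theta^*(r,T)$ be the infimum of all $\theta$ with the following property: for every $A\in\mathcal A$ and every $s$-sparse signal with $\mathrm{SNR}>\theta$, the probability that $S\subset S^t$ for some $t\le T$ is at least $1/2$. We take $k$ of the customary order $\kappa^2s$ [9].

**Corollary 4.** *Let $\kappa,s\ge2$, $k=\lceil65\kappa^2s\rceil$, $\eta=1/(2\rho^+)$ and $d\ge k^C$.*

*(i) If $r\ge\max\{2,\kappa/200\}$ and $44\kappa s\le T\le\infty$, then*

$$c\sqrt{s\min\{r,\kappa^2\}\log d}\le\theta^*(r,T)\le C\sqrt{s\min\{r,\kappa^2\}\log d}.$$

*(ii) If $r\le\kappa/200$ and $s+32\kappa s/r\le T\le k/r$, then*

$$c\sqrt{\kappa s}\le\theta^*(r,T)\le C\sqrt{\kappa s\log d}.$$

In this setting the condition of [11] reads $\mathrm{SNR}\gtrsim\kappa^2\sqrt{s\log d}$. For HTP it can be improved by a factor of order $\kappa$ and no more. For $r$ of order $\kappa$, the possible gain has order exactly $\kappa^{3/2}$.

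The theorems also separate the algorithms on a single instance. Take $\kappa=1+\delta\le2$ and $k\ge Cs/\delta^2$ in Theorem 1 with $r=k$. With high probability HTP never finds the support, while by Theorem 3(a) OMPR finds it in $O(s)$ iterations.

Our explicit matrices have slightly more rows than columns. This is not essential.

**Proposition 5.** *Fix $\kappa,s,r,k$ as in Theorem 1 or Theorem 2, let $d\to\infty$, and let $n\ge\log^4d$. Replace the matrix $A$ of that theorem by one with $n$ independent $N(0,A^\top A/n)$ rows, independent of the noise. With probability tending to one, the new matrix lies in $\mathcal A$ and the same failure occurs for all $\eta\le1/\rho^+$.*

## 3 Proof Sketch

The hard signal has one *target* entry, which is its smallest, and several much larger entries called *leaders*. Each leader is correlated with its own *pool* of null variables. All pool variables are slightly correlated with the target. The remaining null variables, the *fillers*, are orthogonal to all other columns.

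**A leader makes the selection one-sided.** Selecting by $|\xi_j|$ would produce both signs, and their effects would cancel. While a leader is missing, however, it adds a large common positive shift to the negative gradient on its pool. The algorithm then ranks the pool by $\xi_j$ itself. It admits the leader together with the $r-1$ pool variables whose noise is most positive.

**The selected noise hides the target.** After all leaders have entered, about $m=\min\{rs,k\}$ null variables have coefficients near $+\lambda$. Correlations of order $1/\sqrt m$ then shift the gradient at the target by order $\sqrt m\lambda$. This shift fluctuates by only $O(1)$, so a deterministic target value cancels it.

**The error is never repaired.** The fillers have slightly larger noise than the unused pool variables, so they take all remaining places. Their advantage is too small to displace a selected variable at the permitted step sizes.

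For Theorem 2 we lengthen the pool columns, so that order $\kappa$ of them enter before each leader. For Theorem 3(a) we show that recovery occurs while only $O(s(r+\kappa))$ variables have been selected, which limits the noise that can accumulate. That proof uses the greedy progress estimate of [10], and part (b) uses the familiar $\kappa^2s$ argument of [9, 10]. We sum the progress by Hardy's inequality. This avoids the factor $\log\kappa$ that appears in [11, 12, 15], which matters for matching the lower bound.

## 4 Conclusion and Future Work

Admitting more variables per iteration has a worst-case statistical cost. In the setting of Corollary 4(i), the required strength grows as $\sqrt r$ until $r$ reaches order $\kappa^2$.

Three questions remain open. First, Corollary 4(ii) has a gap of $\sqrt{\log d}$, and the corollary does not cover $r=1$ with $\kappa<200$. Second, Theorem 3(a) stops at a prescribed time, and we do not know whether its condition also protects the support once replacements begin. Third, our target value is tuned to the design, and the leaders decay geometrically. Typical signals may have smaller thresholds.

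## A Proof for Section 2

For a least squares fit $x$ on a set $T$, write $h=-\nabla F(x)=A^\top(y-Ax)$, so that $h_T=0$. As long as $rt\le k$, iteration $t$ adds $r$ indices and removes none, whatever the step size. In this range the algorithm is generalized orthogonal matching pursuit [13].

The substitutions $(A,\bar x,\eta)\to(aA,\bar x/a,\eta/a^2)$ and $(\bar x,\sigma)\to(a\bar x,a\sigma)$ preserve the sets $S^t$ and the SNR. In the lower bounds we may therefore take $\sigma=1$ and choose $\rho^-$ freely.

In both constructions, the $d$ indices consist of the target $0$, the leaders $1,\dots,p$, the pools $P_1,\dots,P_p$, and the set $Q$ of fillers. The vectors $e_j$ (one for each index), $e_*$ and, in A.2, $g_1,\dots,g_p$ form the standard basis of the observation space. The corresponding noise coordinates are $\xi_j$, $\xi_*$ and $\xi'_l$.

Given an integer $b$, let $T_l$ consist of the $b$ indices in $P_l$ with the largest *signed* noise. Put

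$$Z_l=\sum_{j\in T_l}\xi_j,\qquad Z=\sum_{l=1}^pZ_l,\qquad\bar Z=\mathbb EZ .$$

The function $Z$ is a maximum of linear forms of norm $\sqrt{pb}$, so it is $\sqrt{pb}$-Lipschitz in $\xi$.

### A.1 Proof of Theorem 1

*Proof.* **The instance.** Let $p=\min\{s-1,\lfloor k/r\rfloor\}$, $b=r-1$ and $q=pb$. Then $m/4\le q\le k$. Set

$$\varepsilon=\frac\delta{100},\qquad\beta^2=\frac\delta4,\qquad\tau=\frac\delta{100\sqrt k},\qquad w^2=\min\Big\{\frac\varepsilon q,\frac{\kappa-1}{8k}\Big\},$$

with $\beta,w>0$. Each pool has $\lceil d^{(1-7\varepsilon)^2}\rceil$ indices. For large $C$, this leaves $|Q|\ge d/2$. The columns are

$$a_0=e_0+\beta e_*,\qquad a_l=e_l,\qquad a_j=e_j+\tau e_l+we_*\ \ (j\in P_l),\qquad a_j=e_j\ \ (j\in Q).$$

Define $B_{p+1}=10\lambda/\tau$ and $B_l=(10/\tau)B_{l+1}$. The nonzero entries of the signal are

$$\bar x_l=B_l\quad(1\le l\le p),\qquad\bar x_0=\frac{\beta w\bar Z}{1+\beta^2+w^2q}.\tag{1}$$

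Both $A$ and $\bar x$ are deterministic.

**Conditioning.** Without its $e_*$ row, $A$ equals $I+E$, where $\|Ex\|\le\tau\sqrt{2k}\|x\|\le\delta\|x\|/70$ for $2k$-sparse $x$. The $e_*$ row adds at most $(\beta^2+2kw^2)\|x\|^2\le(\kappa-1)\|x\|^2/2$. Hence the restricted eigenvalues lie in

$$[\,1-\delta/35,\ 1+\delta/34+(\kappa-1)/2\,].$$

Take $\rho^-=1-\delta/30$. Since $\kappa\delta\le2(\kappa-1)$, we have $\kappa\rho^-\ge1+\frac{14}{15}(\kappa-1)$. Thus $A\in\mathcal A$, with slack at both ends.

**Signal strength.** We work on the event of Lemma 6 below. Because this event is nonempty, (E1) and (E3) imply $q\lambda/2\le\bar Z\le q\lambda$. Consequently

$$\beta wq\lambda/4\le\bar x_0\le wq\lambda\le\sqrt k\lambda/10 .$$

In particular $\bar x_{\min}=\bar x_0$. Substituting $\beta$ and $w$, and using $q\ge m/4$ and $\kappa-1\ge\kappa\delta/2$, gives the stated bound on the SNR.

**The fits.** For $0\le i\le p$, put $U=T_1\cup\dots\cup T_i$. Let $T$ consist of $\{1,\dots,i\}$, $U$ and any set of fillers. A selected leader makes the residual along its own $e_l$ vanish. If $R_*$ denotes the residual along $e_*$, the normal equations give

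$$x_j=\xi_j+wR_*\ \ (j\in U),\qquad x_j=\xi_j\ \ (j\in T\cap Q),\qquad R_*=\frac{\beta\bar x_0+\xi_*-w\sum_{j\in U}\xi_j}{1+w^2|U|}.\tag{2}$$

Outside $T$ we have

$$\begin{aligned}
h_0&=\bar x_0+\xi_0+\beta R_*,\\
h_l&=B_l+\xi_l&&(i<l\le p),\\
h_j&=\xi_j+wR_*+\tau(B_l+\xi_l)\mathbf 1_{\{l>i\}}&&(j\in P_l),\\
h_j&=\xi_j&&(j\in Q).
\end{aligned}\tag{3}$$

From (2), $\bar x_0\le wq\lambda$ and $w^2q\le\varepsilon$, we obtain

$$|wR_*|\le3\varepsilon\lambda,\qquad|h_0|\le\sqrt k\lambda.\tag{4}$$

**The first $p$ iterations.** We claim that $S^i=\{1,\dots,i\}\cup T_1\cup\dots\cup T_i$ for $i\le p$. This holds for $i=0$. Suppose it holds for some $i<p$, and put $l=i+1$. Since $\tau B_l=10B_{l+1}$ and $B_{l+1}\ge1000\sqrt k\lambda$, equations (3) and (4) show that

- $h_l\ge999B_{l+1}$;
- $9B_{l+1}\le h_j\le11B_{l+1}$ for $j\in P_l$;
- every other entry of $h$ has magnitude at most $2B_{l+1}$.

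Within $P_l$, the entries $h_j$ are positive and differ from $\xi_j$ by a common number. The $r$ largest entries of $|h|$ are therefore indexed by $\{l\}\cup T_l$. Nothing is removed because $lr\le k$, and the claim follows.

**All later iterations.** Now take $i=p$, with any fillers in $T$. By (1),

$$\beta\bar x_0-w\bar Z=-(1+w^2q)\bar x_0/\beta .$$

Inserting this into (2) and (3) cancels the target:

$$h_0=\xi_0+\beta\,\frac{\xi_*-w(Z-\bar Z)}{1+w^2q},\qquad\text{so}\quad|h_0|\le3\varepsilon\lambda .$$

By (E1) and (4), each unselected pool index has $|h_j|\le(1-3\varepsilon)\lambda$, and each selected one has $x_j\ge(1-11\varepsilon)\lambda$. The leaders have $x_l=B_l+\xi_l-\tau\sum_{j\in T_l}x_j\ge\lambda$.

Call a filler *large* if $|\xi_j|\ge(1-\varepsilon)\lambda$, and suppose that all fillers in $T$ are large. We have $\eta\le1/\|a_0\|^2=1/(1+25\varepsilon)$, and $\|h\|_\infty\le(1+\varepsilon)\lambda$ by (E2). Therefore

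$$\min_{j\in T}|x_j|-\eta\|h\|_\infty\ge\Big(1-11\varepsilon-\frac{1+\varepsilon}{1+25\varepsilon}\Big)\lambda\ge8\varepsilon\lambda.\tag{5}$$

The next iteration thus keeps all of $T$ and adds the $\min\{r,k-|T|\}$ largest entries of $|h|$. There are at least $k$ large fillers, and each unselected one beats the target and all unselected pool indices. So every added index is a large filler. By induction, $0\notin S^t$ for all $t$. ∎

**Lemma 6.** *For the instance above, the following hold together with probability at least $1-d^{-c\delta^2}$.*

*(E1) Every pool index has $|\xi_j|\le(1-6\varepsilon)\lambda$, and every $j\in T_1\cup\dots\cup T_p$ has $\xi_j\ge(1-8\varepsilon)\lambda$.*

*(E2) Every filler has $|\xi_j|\le(1+\varepsilon)\lambda$, and at least $k$ fillers have $|\xi_j|\ge(1-\varepsilon)\lambda$.*

*(E3) The numbers $|\xi_0|,\dots,|\xi_p|$, $|\xi_*|$ and $|Z-\bar Z|/\sqrt q$ are at most $\varepsilon\lambda$.*

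*Proof.* We use Lemma 9. By union bounds, the upper estimates in (E1) and (E2) fail with probabilities at most $4kd^{-\varepsilon}$ and $2d^{-2\varepsilon}$.

In each pool, the number of entries above $(1-8\varepsilon)\lambda$ is binomial with mean at least $d^\varepsilon/(12\lambda)$. The same holds for the number of fillers above $(1-\varepsilon)\lambda$. For large $C$, this mean is at least $2kd^{\varepsilon/2}$. Hence all $p+1$ counts reach $k$, except with probability $4d^{-\varepsilon/2}$.

Finally, Gaussian concentration shows that (E3) fails with probability at most $2(p+3)d^{-\varepsilon^2}$. For large $C$, the sum of these bounds is at most $d^{-\varepsilon^2/2}$. ∎

### A.2 Proof of Theorem 2

*Proof.* **The instance.** Let $p=s-1$, $q=r\lfloor\kappa/(200r)\rfloor$ and $b=q+r-1$. Then $\kappa/400\le q\le\kappa/200$ and $q\le b<2q$. Each pool has $2b$ indices. Set

$$\tau=\frac1{\sqrt q},\qquad w=\frac\tau{10\sqrt p},\qquad\mu=\frac1{1+b\tau^2/2},\qquad\Lambda=1+p\mu bw^2,$$

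$$\theta_l=\frac1{1+(l-1)\mu bw^2},\qquad\alpha_l=\frac{2+(q-\frac12)(\tau^2+2\theta_lw^2)}\tau,\qquad\alpha=4\sqrt q .$$

Then $\frac12\le\mu\le1$, $1\le\Lambda\le1.02$ and $2\sqrt q\le\alpha_l\le\alpha$. The columns are

$$a_0=e_0+e_*,\qquad a_l=e_l+g_l,\qquad a_j=\alpha_l(e_j+\tau g_l+we_*)\ \ (j\in P_l),\qquad a_j=\alpha e_j\ \ (j\in Q).$$

Define $B_{p+1}=\sqrt k\lambda$ and $B_l=100k^2B_{l+1}$. The nonzero entries of the signal are

$$\bar x_l=B_l\quad(1\le l\le p),\qquad\bar x_0=\frac{\mu w\bar Z}{1+\Lambda}.$$

**Conditioning and strength.** The rows $e_j$ alone give $\|Ax\|\ge\|x\|$. If the factors $\alpha_l$ and $\alpha$ are removed from the columns, the squared operator norm is at most

$$1+(1+2b\tau^2)+(1+2pbw^2)\le7.1,$$

because the rows $g_l$ have disjoint supports. Hence $\|A\|^2\le7.1\alpha^2\le0.6\kappa$. So $A\in\mathcal A$ with $\rho^-=0.9$, again with slack.

Splitting each pool into $b$ pairs and taking the larger entry of each gives $\bar Z\ge pb/\sqrt\pi$. Summing positive parts gives $\bar Z\le pb$. Thus

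$$\sqrt{pq}/72\le\bar x_0\le\sqrt{pq}/10 .$$

It follows that $\bar x_{\min}=\bar x_0$ and $\mathrm{SNR}\ge c\sqrt{\kappa s}$.

**The event.** Put $\zeta_l=\xi'_l-\xi_l$ and

$$\nu=\xi_*-\mu w(Z-\bar Z)-\frac{\mu wb\tau}2\sum_{l=1}^p\zeta_l .$$

This function has mean zero and is $\sqrt2$-Lipschitz. There are $2+2p+2pb\le k$ rows that do not belong to fillers. By Lemma 9 and $d\ge k^C$, the following hold with probability at least $1-d^{-c}$:

- $\nu$ and the noise on all non-filler rows have magnitude at most $\lambda/20$;
- every filler has $|\xi_j|\le2\lambda$, and at least $k$ fillers have $|\xi_j|\ge\lambda/2$.

We work on this event.

**The fits.** Consider a fit on a set $T$ with $0\notin T$. Let $R_l$ and $R_*$ be the residuals along $g_l$ and $e_*$, and put $v_l=\tau R_l+wR_*$. For $j\in P_l$,

$$\alpha_lx_j=\xi_j+v_l\quad(j\in T),\qquad h_j=\alpha_l(\xi_j+v_l)\quad(j\notin T).\tag{6}$$

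Call block $l$ *complete* if $l\in T$ and $T\cap P_l=T_l$. In that case $X_l:=\sum_{j\in T_l}\alpha_lx_j$ equals $Z_l+bv_l$, and the normal equation for the leader gives $R_l=(\zeta_l-\tau X_l)/2$. Solving these equations yields

$$X_l=\mu\Big(Z_l+\frac{b\tau\zeta_l}2+bwR_*\Big),\qquad v_l=-(1-\mu)\frac{Z_l}b+\frac{\mu\tau\zeta_l}2+\mu wR_*.\tag{7}$$

**The blocks are completed in order.** Suppose that $T$ consists of the complete blocks $1,\dots,l-1$ and $i\le q$ indices of $P_l$. For fixed $T$, the vector $h$ is linear in the response. Let $\hat h$ be its value for the noiseless response $a_l$.

For this response, (6) and (7) hold with all noise terms set to zero. They give $R_l=1-\tau iv_l$ and $R_*=-\theta_lwiv_l$. With $D=1+i(\tau^2+\theta_lw^2)\le2.01$, we obtain $v_l=\tau/D$. Therefore, for $j\in P_l\setminus T$,

$$\hat h_j=\frac{2+(q-\frac12)(\tau^2+2\theta_lw^2)}D,\qquad\hat h_l=1+R_l=\frac{2+i(\tau^2+2\theta_lw^2)}D .$$

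Both values exceed $0.99$. The first exceeds the second by at least $1/(5q)$ if $i<q$, and the reverse holds if $i=q$. All other entries of $\hat h$ have magnitude at most $0.1$. Indeed, $|\hat h_0|=|R_*|\le wq\tau\le0.1$, the other pools have $|\hat h_j|\le\alpha w|R_*|\le0.04$, and the remaining entries vanish.

We now compare $h$ with $B_l\hat h$. The earlier leaders lie in $T$ and contribute nothing to $h$. On the non-filler rows, the vector $\sum_{l'>l}\bar x_{l'}a_{l'}+\bar x_0a_0+\xi$ has norm at most $5B_{l+1}$. Every column has norm at most $\sqrt k$, and the fillers have $|h_j|\le2\alpha\lambda$. Consequently

$$\|h-B_l\hat h\|_\infty\le5\sqrt kB_{l+1}.$$

Since $B_l/(5q)\ge20kB_{l+1}$, all the comparisons above remain valid for $|h|$. By (6), the unselected entries of $P_l$ are ordered by signed noise.

Thus $q/r$ iterations select the top $q$ indices of $P_l$. The next iteration selects $l$ and the following $r-1$ indices, which completes block $l$. All blocks together use $p(q+r)\le k$ places, so nothing is removed.

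**After the last block.** Suppose all blocks are complete and every other index in $T$ is a filler. Insert (7) into $R_*=\bar x_0+\xi_*-w\sum_lX_l$. This gives $\Lambda R_*=\bar x_0-\mu w\bar Z+\nu$, and hence

$$R_*=-\bar x_0+\nu/\Lambda,\qquad h_0=\bar x_0+\xi_0+R_*=\xi_0+\nu/\Lambda .$$

So $|h_0|\le\lambda/10$. Since $w\bar x_0\le0.01$, equation (7) also gives

$$|v_l|\le\lambda/40+\lambda/20+0.01+\lambda/200\le\lambda/10 .$$

By (6), the unselected pool indices have $|h_j|\le\alpha\lambda/4$. At least $k$ fillers have $|h_j|\ge\alpha\lambda/2$ until they are selected. Hence only fillers are added for the remaining $t\le k/r$, and the target stays outside $S^t$. ∎

### A.3 Proof of Theorem 3

*Proof.* Put $M_t=S\setminus S^t$ and $u_t=4(F(x^t)-F(\bar x))/\rho^-$. We work on the event of Lemma 7 below. It applies to all iterates under consideration, since they satisfy $|S^t|\le m$. Let $\psi$ be the function of Lemma 10.

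Suppose $M=M_t\ne\emptyset$. Write $e=x^t-\bar x$ and $h=-\nabla F(x^t)$. Expanding the quadratic $F$ around $x^t$ gives

$$\langle h_M,\bar x_M\rangle=\rho^-u_t/4+\|Ae\|^2/2 .$$

Lemma 7 gives $u_t\ge\|\bar x_M\|^2$, so $\|\bar x_M\|_1\le u_t\psi(u_t)$. Also $\|\bar x_M\|_1\le\sqrt s\|e\|$. Therefore

$$\|h_M\|_\infty\ge\frac{\rho^-}{4\psi(u_t)},\qquad\|h_M\|_\infty\ge\frac{\rho^-\|e\|}{2\sqrt s}.\tag{8}$$

Let $N=S^{t+1}\setminus S^t$ and $R=S^t\setminus S^{t+1}$. The vector $x^t-x^t_R+h_N/\rho^+$ is supported on $S^{t+1}$. Smoothness gives, for every $t$,

$$u_t-u_{t+1}\ge\frac2{\rho^-\rho^+}\Big(\|h_N\|^2-(\rho^+)^2\|x^t_R\|^2\Big).\tag{9}$$

*(a)* No index is removed, so $u_t$ is nonincreasing and $M_t$ can only shrink. Suppose $M_t\ne\emptyset$ and the next iteration adds no index of $S$. Then $\|h_N\|^2\ge r\|h_M\|_\infty^2$ and $u_{t+1}>0$. By (8), (9) and the monotonicity of $\psi$,

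$$\int_{u_{t+1}}^{u_t}\psi^2\ge\psi(u_t)^2(u_t-u_{t+1})\ge\frac r{8\kappa}.$$

These intervals have disjoint interiors and $\int_0^\infty\psi^2\le4s$. So there are at most $32\kappa s/r$ such iterations. If $M_t\ne\emptyset$, at most $s-1$ of the first $t$ iterations have added an index of $S$. Hence $t\le s-1+32\kappa s/r$, and $M_t=\emptyset$ at the stated time.

*(b)* By (9) and Lemma 8 below, $u_t$ is nonincreasing. By Lemma 7, $M_t=\emptyset$ if and only if $u_t\le0$. Thus recovery is permanent.

Suppose $M_t\ne\emptyset$. If $|S^t|=k$, then $S^t$ has at least $k-s$ indices outside $S$. The assumption on $k$ and (8) give

$$\min_{j\in S^t}|x_j^t|\le\frac{\|e\|}{\sqrt{k-s}}\le\frac\eta2\|h\|_\infty .$$

So the second part of Lemma 8 applies, whether or not $|S^t|=k$. If also $M_{t+1}\ne\emptyset$, then (8) and (9) give $\int_{u_{t+1}}^{u_t}\psi^2\ge3/(32\kappa)$. This can happen at most $128\kappa s/3<43\kappa s$ times.

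In both cases, the bound on $\|x^t-\bar x\|$ follows from Lemma 7. ∎

**Lemma 7.** *Let $s\le m\le k$ and $\mathrm{SNR}>16\sqrt{m\log d}$. With probability at least $1-1/d$, every iterate with $|S^t|\le m$ has the following properties. If $M_t\ne\emptyset$, then $u_t\ge\|\bar x_{M_t}\|^2$. If $M_t=\emptyset$, then $u_t\le0$ and $\|x^t-\bar x\|<\bar x_{\min}/2$.*

*Proof.* Fix $T$ of size $\lfloor m\rfloor$. The projection of $\xi$ onto the span of the columns in $S\cup T$ has expected norm at most $\sqrt{2m}$. By Lemma 9, its norm exceeds $4\sqrt{m\log d}$ with probability at most $d^{-2m}$. We take a union bound over at most $d^m$ sets.

On the resulting event, with $\omega=4\sigma\sqrt{m\log d}$ and $e=x^t-\bar x$,

$$\rho^-u_t/2=\|Ae\|^2-2\sigma\langle\xi,Ae\rangle\ge\|Ae\|^2-2\omega\|Ae\| .$$

If $M_t\ne\emptyset$, then $\|Ae\|\ge\sqrt{\rho^-}\|\bar x_{M_t}\|>4\omega$. The right-hand side is then at least $\|Ae\|^2/2\ge\rho^-\|\bar x_{M_t}\|^2/2$. If $M_t=\emptyset$, then $F(x^t)\le F(\bar x)$. Hence $\|Ae\|\le2\omega$, which gives $\|e\|<\bar x_{\min}/2$. ∎

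**Lemma 8.** *Let $\eta\le1/\rho^+$. The bracket in (9) is nonnegative. It is at least $\frac34\|h\|_\infty^2$ if $|S^t|<k$, or if $\min_{j\in S^t}|x^t_j|\le\eta\|h\|_\infty/2$.*

*Proof.* We have $|R|\le|N|$, and thresholding ensures $|x^t_j|\le\eta|h_i|$ for all $j\in R$ and $i\in N$. Matching $R$ injectively into $N$ proves the first claim. For the second, we may assume $h\ne0$.

If $|S^t|<k$, then $|R|<|N|$, and $N$ contains an index attaining $\|h\|_\infty$. Leave that index unmatched.

Otherwise the hypothesis forces a replacement. Then $N$ contains an index attaining $\|h\|_\infty$, and $R$ contains an index attaining $\min_{j\in S^t}|x^t_j|$. Matching these two contributes at least $\frac34\|h\|_\infty^2$. ∎

### A.4 Proof of Corollary 4

*Proof.* The choices of $k$ and $\eta$ satisfy Theorem 3(b). We use Theorem 3(a) when $s(r+32\kappa)\le k$, which always holds in case (ii), and Theorem 3(b) otherwise. This gives

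$$\theta^*(r,T)\le16\sqrt{\min\{s(r+32\kappa),k\}\log d},$$

which implies both upper bounds.

In case (i), $m=\min\{rs,k\}$ satisfies $\kappa m/k\ge1/(200\cdot66)$, and $\delta=1$. Theorem 1 then gives the lower bound. In case (ii), the lower bound is Theorem 2. ∎

### A.5 Proof of Proposition 5

*Proof.* Implied constants here may depend on $\kappa,s,r,k$. Write the new design as $\tilde A=\Phi A$, where $\Phi$ has independent $N(0,1/n)$ entries. Let $\tilde\xi\sim N(0,I_n)$ be the new noise, and define

$$\xi=\sqrt n\,\Phi^\top\tilde\xi/\|\tilde\xi\| .$$

This vector is standard Gaussian, and we use it as the noise of the original instance.

Put $H=A^\top A$ and $f=A^\top\xi$, and define $\tilde H=\tilde A^\top\tilde A$ and $\tilde f=\tilde A^\top\tilde\xi=(\|\tilde\xi\|/\sqrt n)f$. Chi-square concentration, polarization and a union bound show that, with probability tending to one,

$$\max_{i,j}|\tilde H_{ij}-H_{ij}|=O\big(\sqrt{\log d/n}\big)=O(\lambda^{-3}),\qquad\|f\|_\infty=O(\lambda),\qquad\|\tilde f-f\|_\infty=O(\lambda^{-2}).$$

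The slack in the restricted eigenvalue bounds then gives $\tilde A\in\mathcal A$.

For a set $T$, the fit and the negative gradient are $x_T=H_{TT}^{-1}(H\bar x+f)_T$ and $h=H(\bar x-x)+f$. The entries of $H$ and the norms $\|H_{TT}^{-1}\|$ are bounded, and $\|\bar x\|_1=O(\lambda)$. So passing to the new instance changes each entry of $x$ and $h$ by $O(\lambda^{-2})$, uniformly over $|T|\le k$.

Every comparison that determines $S^t$ in A.1 and A.2 has a margin of order at least $\lambda$, with two exceptions. These are the ranking by $\xi_j$ within a pool, and the ranking by $|\xi_j|$ among the fillers. Only the top $k+1$ values in each group matter. By Lemma 11, they are separated by at least $\lambda^{-3/2}$ with probability tending to one. Hence the two instances produce the same sets $S^t$ throughout the stated range of $t$. ∎

## B Technical Lemmas

We first record three standard facts: the Gaussian tail bounds, Gaussian concentration, and a consequence of Chebyshev's inequality.

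**Lemma 9.** *(i) If $g\sim N(0,1)$ and $a>0$, then $\mathbb P(g>a\lambda)\le d^{-a^2}$. If $1/\lambda\le a\le1$, then also $\mathbb P(g>a\lambda)\ge d^{-a^2}/(6\lambda)$.*

*(ii) If $G$ is $L$-Lipschitz, then $\mathbb P(G(\xi)-\mathbb EG(\xi)>u)\le e^{-u^2/(2L^2)}$ for $u>0$.*

*(iii) A binomial variable with mean $M\ge2k$ is smaller than $k$ with probability at most $4/M$.*

**Lemma 10.** *For every nonzero $s$-sparse $\bar x$, there is a positive nonincreasing function $\psi$ on $(0,\infty)$ with $\int_0^\infty\psi^2\le4s$, such that $\|\bar x_M\|_1\le u\psi(u)$ whenever $\|\bar x_M\|^2\le u$.*

*Proof.* Order the nonzero entries by increasing magnitude. Assign them consecutive intervals of lengths $\bar x_i^2$, starting at zero. Let $\phi$ equal $1/|\bar x_i|$ on the interval of $i$, and zero beyond $\|\bar x\|^2$. Then $\phi$ is nonincreasing and $\int\phi^2\le s$.

The average $\psi(u)=u^{-1}\int_0^u\phi$ is positive and nonincreasing. Hardy's inequality gives $\int_0^\infty\psi^2\le4\int_0^\infty\phi^2\le4s$. Finally, $\|\bar x_M\|_1$ is the integral of $\phi$ over a set of measure $\|\bar x_M\|^2\le u$, so it is at most $\int_0^u\phi$. ∎

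**Lemma 11.** *Fix $k$, and take at most $d$ independent copies of $g\sim N(0,1)$, or of $|g|$. As $d\to\infty$, the probability that two of the $k+1$ largest values lie within $\lambda^{-3/2}$ of each other tends to zero.*

*Proof.* With probability tending to one, all values have magnitude at most $2\lambda$. For both laws, the hazard rate at $a$ is at most $|a|+1$.

Condition on the $(j+1)$-st largest value being $a$, where $|a|\le2\lambda$. The $j$ larger values, in random order, are independent draws conditioned to exceed $a$. Each lies within $\lambda^{-3/2}$ of $a$ with probability at most $(2\lambda+2)\lambda^{-3/2}$. A union bound over these values and over $j\le k$ gives $O(k^2\lambda^{-1/2})$, which tends to zero. ∎
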